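# TERMINATION AND COMPLEXITY OF THE TWO-SIDED AUCTION ALGORITHM FOR SHORTEST PATHS WITH REAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas proved that his two-sided auction algorithm for shortest paths terminates for integer data, and left the case of real data open. We prove termination for real data under his other assumptions: cycles have positive length, the destination is reachable, and the initial prices satisfy complementary slackness. With $N$ nodes and $A$ arcs, the unmodified algorithm takes $O(NA(1+\Delta/\delta))$ iterations. Here $\Delta$ is the initial duality gap, and $\delta$ is the smallest positive reduced arc length with respect to the distances from the origin or to the destination. In the worst case over the permitted ways of alternating between the two sides, this bound is tight up to a constant factor. For the one-sided algorithm the tight bound is $O(N^2(1+\Delta/\delta))$. We also show that applying graph reduction on both sides, with a shared price vector, gives a strongly polynomial algorithm with $O(NA)$ iterations.

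**Key words.** shortest path, auction, two-sided search, finite termination, complexity

**AMS(MOS) subject classifications.** primary 90C35; secondary 68Q25

## 1. Introduction

In this paper we extend the termination and running time theorems for the auction shortest path algorithm of Bertsekas [Ber91]. The *forward* version of this algorithm extends and contracts a path that starts at the origin, and raises node prices. The *reverse* version does the same from the destination, and lowers prices. The *combined*, or two-sided, version alternates between them on a common price vector. It was by far the fastest of the three in the experiments of [Ber91].

For the forward version, [Ber91] proves termination for real data (Proposition 4) and a running time bound for integer data (Proposition 5). For the combined version, even the termination proof needs integer data. Bertsekas reports in § 4.1 that he found neither a proof nor a counterexample for real data, and we know of no later answer. The difficulty is that a price may go up and down many times. The dual cost still increases, but its increments might form a convergent series, as the augmentations can in the Ford–Fulkerson method with irrational capacities [FoF62].

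We show that this does not happen. Let $\Delta$ be the initial duality gap. Let $\delta$ be the smallest positive amount by which using a single arc can lengthen a shortest path from the origin or to the destination; see (4) below. Suppose that cycles have positive length, the destination is reachable, and the initial prices satisfy complementary slackness. Then, for real data and any way of breaking ties, we obtain the following worst-case orders.

| Algorithm | Increases of the dual cost | Iterations |
|---|---|---|
| Forward | $\Theta(N(1+\Delta/\delta))$ | $\Theta(N^2(1+\Delta/\delta))$ |
| Combined | $\Theta(A(1+\Delta/\delta))$ | $\Theta(NA(1+\Delta/\delta))$ |
| Combined, with graph reduction | $O(A)$ | $O(NA)$ |

The second row is the main result. Its upper bounds hold for every alternation schedule allowed in [Ber91], and its lower bounds use one such schedule. The parameter $\delta$ cannot be dispensed with, even on an acyclic graph with five nodes.

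Later work on the complexity of the method has changed the algorithm. Pallottino and Scutellà [PaS91] introduced *graph reduction*, which deletes arcs as nodes are reached and makes the forward version strongly polynomial. Bertsekas, Pallottino, and Scutellà [BPS95] refined this device to obtain a running time of $O(N^2)$. Cerulli, Festa, and Raiconi [CFR03] obtained the same bound with a variant that has no contractions. As far as we know, these bounds concern one-sided methods only. The more recent algorithms of [Ber22] use a positive parameter $\varepsilon$ to enlarge the price changes. Parallel versions, including two-sided ones, are studied in [PoB94].

Our first two rows concern the original algorithms, and the third carries the reduction of [PaS91] over to two searches that share their prices. We do not claim a faster method for the shortest path problem itself. For that purpose our worst-case bounds are inferior to those of [BPS95], of Dijkstra's method, and of its recent improvements [DMSY26].

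In § 2 we prove the upper bounds, with consequences for multiple destinations and random arc lengths. Section 3 gives the matching examples, and § 4 treats graph reduction.

## 2. Algorithm description and analysis

We are given a directed graph with $N$ nodes, $A$ arcs, real arc lengths $a_{ij}$, an origin $1$, and a destination $t\ne1$. There are no loops or parallel arcs. As in [Ber91], every cycle has positive length, every node other than $t$ has an outgoing arc, and every node other than $1$ has an incoming arc. Arithmetic is exact and has unit cost.

The algorithm maintains a price vector $p$, a simple path $P$ starting at $1$, and a simple path $R$ ending at $t$. An arc $(i,j)$ is *tight* if $p_i=a_{ij}+p_j$. The complementary slackness (CS) conditions are

$$p_i\le a_{ij}+p_j\ \text{ for all arcs }(i,j),\qquad\text{all arcs of $P$ and $R$ are tight.}\tag{1}$$

We start from disjoint paths and real prices $p^0$ satisfying CS. For nonnegative lengths one may take $P=(1)$, $R=(t)$, and $p^0=0$.

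**Forward iteration.** Let $i$ be the last node of $P$. If a tight arc leaves $i$, extend $P$ along any such arc. Otherwise *raise* $p_i$ to $\min_{(i,j)}\{a_{ij}+p_j\}$, and remove $i$ from $P$ unless $i=1$.

**Reverse iteration.** Let $j$ be the first node of $R$. If a tight arc enters $j$, extend $R$ backward along any such arc. Otherwise *lower* $p_j$ to $\max_{(i,j)}\{p_i-a_{ij}\}$, and remove $j$ from $R$ unless $j=t$.

A *run* is any sequence of such iterations that stops as soon as $P$ and $R$ have a common node. While the paths are disjoint, both iterations preserve CS. The paths remain simple because a cycle of tight arcs would have length zero. When they meet, they form a tight path from $1$ to $t$, which is shortest by (1).

An *improvement* is an iteration that raises $p_1$ or lowers $p_t$, and so increases the dual cost $p_1-p_t$. The *forward algorithm* is a run with $R=(t)$ and no reverse iterations. The *combined algorithm* is a run that alternates between *forward steps* and *reverse steps*. A step consists of consecutive iterations in one direction, and it must contain an improvement before the direction is changed. The schedule is otherwise arbitrary.

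### 2.1. Levels and excesses

Let $D_i$ be the shortest distance from $1$ to $i$, and let $\bar D_i$ be the shortest distance from $i$ to $t$. Either may be infinite. Summing (1) along paths gives

$$p_1-D_i\le p_i\le p_t+\bar D_i,\tag{2}$$

with equality on the left for $i\in P$ and on the right for $i\in R$.

PROPOSITION 1. *In any run, $p_1$ is never lowered and $p_t$ is never raised. A price that is raised from a value $q$ is never again below $q$. A price that is lowered from $q$ is never again above $q$.*

*Proof.* Only nodes of $P$ are raised and only nodes of $R$ are lowered. The paths are disjoint whenever an iteration is performed, which proves the first assertion. If $p_i$ is raised from $q$, then $q=p_1-D_i$ at that time. Since $p_1$ does not decrease, (2) gives $p_i\ge q$ from then on. The last assertion is symmetric. □

We write $p_i(\tau)$ for the price at *time* $\tau$, that is, after $\tau$ iterations. Proposition 1 will be used in the following form:

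(∗) *If $p_i(\tau')>p_i(\tau)$ for some $\tau'>\tau$, then the first change of $p_i$ after time $\tau$ is a raise, and $p_i\ge p_i(\tau)$ at all later times.*

For a node with $D_i<\infty$, define its *level* $\ell_i=p_i+D_i$. This is the quantity used in [Ber91, § 2.1] to interpret the forward algorithm. By (2),

$$\ell_i\ge p_1,\quad\text{with equality if } i\in P.\tag{3}$$

Define the forward and reverse *excesses* of an arc by

$$c_{ij}=D_i+a_{ij}-D_j\quad(D_i<\infty),\qquad \bar c_{ij}=a_{ij}+\bar D_j-\bar D_i\quad(\bar D_j<\infty).\tag{4}$$

These are nonnegative; they are the sidetrack costs familiar from the $k$ shortest paths problem [Epp98]. An arc $(i,j)$ is *geodesic* if $D_i<\infty$ and $c_{ij}=0$.

Let $\delta_f$ and $\delta_r$ be the smallest positive forward and reverse excesses, with $\min\emptyset=\infty$ and $1/\infty=0$. Put

$$\delta=\min\{\delta_f,\delta_r\},\qquad \Delta=D_t+p_t^0-p_1^0 .$$

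Since there are finitely many arcs, $\delta>0$.

### 2.2. Termination and running time of the algorithm

The next proposition is the core of the analysis. While $p_1$ crosses an interval of length $\delta_f$, the forward iterations cannot create a new level in that interval. The reverse iterations can, but only once for each arc.

PROPOSITION 2. *During the first $T$ iterations of any run, $p_1$ is raised at most*

$$A\left(1+\frac{p_1(T)-p_1^0}{\delta_f}\right)$$

*times, and $p_t$ is lowered at most $A\bigl(1+(p_t^0-p_t(T))/\delta_r\bigr)$ times.*

*Proof.* The second assertion follows from the first by reversing the arcs, exchanging $1$ and $t$, and negating the prices.

To prove the first, let $x^*=p_1(T)$. Each raise of $p_1$ starts from a different value in $[p_1^0,x^*)$. This interval is covered by at most $1+(x^*-p_1^0)/\delta_f$ windows of the form $W=[w,w+\delta_f)$. It is enough to show that $p_1$ takes at most $A$ values below $x^*$ in each window.

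Fix a window $W$ that $p_1$ visits. The times up to $T$ at which $p_1\in W$ form an interval $[\tau_0,\tau_1]$. Let $V$ be the set of numbers $\xi\in W$, $\xi<x^*$, that are the level of some node at some time in $[\tau_0,\tau_1]$. Since $\ell_1=p_1$, it suffices to prove that $|V|\le A$.

Call $\xi\in V$ *old* if it is a level at time $\tau_0$. Otherwise it first appears at some time $\tau\in(\tau_0,\tau_1]$, when iteration $\tau$ changes the level of a node $v$ to $\xi$.

Suppose that this change is a raise, with the minimum attained by the arc $(v,j)$. Then

$$\xi=\ell_j(\tau-1)+c_{vj},$$

and $\ell_j(\tau-1)\ge w$ by (3). Since $\xi<w+\delta_f$, we must have $c_{vj}=0$. But then $\xi$ was already a level at time $\tau-1$, a contradiction.

The change is therefore a lowering, with the maximum attained by some arc $(i,v)$, so that

$$p_v(\tau)=p_i(\tau)-a_{iv}.\tag{5}$$

This arc is not geodesic, for otherwise $\xi=\ell_i(\tau-1)$. We say that the arc $(i,v)$ *introduces* $\xi$.

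We claim that no arc introduces two elements of $V$. Suppose that $(i,v)$ introduces $\xi$ at time $\tau$ and $\xi'\ne\xi$ at time $\tau'>\tau$. By (3), $\ell_v(T)\ge x^*>\xi$. Hence (∗) shows that $\ell_v\ge\xi$ after time $\tau$, and so $\xi'>\xi$. Applying (5) at both times, we get $p_i(\tau')>p_i(\tau)$.

By (∗) again, the first change of $p_i$ after time $\tau$ is a raise, performed at an iteration $\sigma$ with $\tau<\sigma\le\tau'$. Thus $i\in P$ at time $\sigma-1$. It follows that $D_i<\infty$ and

$$\ell_i(\tau)=\ell_i(\sigma-1)=p_1(\sigma-1)<w+\delta_f .$$

As $(i,v)$ is not geodesic, $c_{iv}\ge\delta_f$; this is already a contradiction if $\delta_f=\infty$. Otherwise (5) gives

$$\xi=\ell_i(\tau)-c_{iv}<w,$$

contrary to $\xi\in W$. This proves the claim.

It remains to count. A node whose level is in $V$ must later be raised, since its level at time $T$ is at least $x^*$. Such a node is therefore not $t$. Assign each old value, other than the level of the origin, to a geodesic arc entering a node that holds it at time $\tau_0$. Assign every value that is not old to the nongeodesic arc that introduces it. No arc receives two values, and no arc entering $t$ receives any. Since $t$ has an incoming arc, $|V|\le1+(A-1)=A$. □

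Cut a run after every improvement and at every change of direction, and call the pieces *stretches*.

PROPOSITION 3. *A stretch has fewer than $2N$ iterations, and it can be executed in $O(A)$ time.*

*Proof.* Consider a forward stretch. No price is lowered, and $p_1$ is constant until the last iteration. A node removed from $P$ has level greater than $p_1$, so by (3) it cannot return during the stretch. There are thus at most $N-1$ extensions, at most $N-1$ removals, and at most one raise of $p_1$.

While a node stays on $P$, an outgoing arc that is not tight cannot become tight. The search for a tight arc can therefore resume where it last stopped, and one further scan computes the raise. Each arc is examined $O(1)$ times. Reverse stretches are symmetric. □

We can now prove the main result.

PROPOSITION 4. *Let the arc lengths and initial prices be real.*

(a) *If there is a path from $1$ to $t$, then in any run the number $K$ of improvements satisfies*

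$$K\le A\,(2+\Delta/\delta).$$

(b) *If there is such a path, the combined algorithm terminates with a shortest path, for every schedule and every way of breaking ties. It performs at most $2N(2K+1)=O(NA(1+\Delta/\delta))$ iterations, and it can be implemented to run in $O(A^2(1+\Delta/\delta))$ time.*

(c) *If there is no such path, the combined algorithm does not terminate, and $p_1-p_t\to\infty$.*

*Proof.* By (2), $p_1(T)-p_t(T)\le D_t$ for every $T$. Hence

$$(p_1(T)-p_1^0)+(p_t^0-p_t(T))\le\Delta .$$

Adding the two bounds of Proposition 2 proves (a).

In the combined algorithm, each change of direction ends a step that contains an improvement. An initial portion of the run with $K$ improvements therefore has at most $2K+1$ stretches. Part (b) now follows from (a) and Proposition 3.

In case (c) the paths cannot meet, so the same count shows that there are infinitely many improvements. By Proposition 2, the nondecreasing quantity $p_1-p_t$ is unbounded. □

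Part (a) makes no assumption about the schedule. Thus, when $t$ is reachable, an arbitrary interleaving of forward and reverse iterations can fail to terminate only if the dual cost is eventually constant.

For integer data one also has the immediate bound $K\le\Delta$, which may be larger or smaller than the bound in (a). For the forward algorithm, our argument gives the following counterpart of [Ber91, Proposition 5] for real data.

PROPOSITION 5. *Suppose that there is a path from $1$ to $t$, and let $I$ be the number of nodes that ever belong to $P$. The forward algorithm raises $p_1$ at most $I(1+\Delta/\delta_f)$ times and performs $O(I^2(1+\Delta/\delta_f))$ iterations.*

*Proof.* There are no lowerings, so in the proof of Proposition 2 all elements of $V$ are old. Each is held at time $\tau_0$ by a node that is later raised, and so $|V|\le I$. Every stretch but the last ends with a raise of $p_1$. By the proof of Proposition 3, each stretch has at most $2I$ iterations. □

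### 2.3. The case of multiple destinations

Suppose that there are $d$ destinations, all reachable from $1$, and that every node has an outgoing arc. As in [Ber91, § 7], each *active* destination $t$ has its own reverse path $R^t$, and all paths share one price vector. When $P$ meets $R^t$, a shortest path to $t$ is recorded and $t$ ceases to be active.

When $p_j$ is lowered, $j$ is removed from every reverse path that starts at $j$, except a path consisting of $j$ alone. This preserves CS: since $j$ had no tight incoming arc, it occupied no other position on a reverse path.

The algorithm alternates between a forward step containing a raise of $p_1$ and a reverse step for some active destination $t$. The reverse step ends no later than the first lowering of $p_t$, or when $t$ becomes inactive.

PROPOSITION 6. *For real data, this algorithm finds shortest paths to all $d$ destinations in $O(NA(d+\Delta/\delta_f))$ iterations, where now $\Delta=\max_t\{D_t+p_t^0-p_1^0\}$.*

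*Proof.* Divide the run into at most $d$ periods in which the set of active destinations is constant. Within a period, $p_1$ is not lowered and no active destination is raised. Proposition 1 therefore holds within the period; for a node lowered on $R^t$, use (2) with that $t$. The proof of the first assertion of Proposition 2 then applies to the period, with $t$ any active destination.

At all times $p_1\le D_t+p_t^0$ for a destination $t$ that is still active, so the total increase of $p_1$ is at most $\Delta$. Summing over the periods, the number $K$ of raises of $p_1$ is at most $A(d+\Delta/\delta_f)$. There are at most $2K+1$ forward stretches and at most $K+1$ reverse steps. Each has fewer than $2N$ iterations, by the proof of Proposition 3. □

### 2.4. Random arc lengths

The parameter $\delta$ is unlikely to be very small when the lengths are random. The argument is the one behind the isolation lemma [MVV87] and its use in smoothed analysis [BeV06].

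PROPOSITION 7. *Fix a graph that has a path of $h$ arcs from $1$ to $t$. Let the lengths be independent, with values in $[0,1]$ and densities at most $\phi$, and let $p^0=0$. For $0<\eta<1$, with probability at least $1-\eta$ the combined algorithm performs $O(NA^2h\phi/\eta)$ iterations, for every schedule and every way of breaking ties.*

*Proof.* Cycles have positive length almost surely, and $\Delta\le h$. Fix an arc $(i,j)$, and let $D'$ denote distances from $1$ in the graph without that arc. If $c_{ij}>0$, the arc lies on no shortest path from $1$, and so $c_{ij}=D'_i+a_{ij}-D'_j$. Since $D'$ is independent of $a_{ij}$, the probability that $0<c_{ij}<\varepsilon$ is at most $\phi\varepsilon$. The same holds for $\bar c_{ij}$.

Thus $\delta<\varepsilon$ has probability at most $2A\phi\varepsilon$. Take $\varepsilon=\eta/(2A\phi)$ and apply Proposition 4. □

## 3. Worst-case examples

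We now show that the factors $N$, $A$, and $\Delta/\delta$ in Proposition 4 are needed simultaneously, for sparse as well as dense graphs.

It is convenient to use nonzero initial prices. Replacing $a_{ij}$ by $a_{ij}+p_j^0-p_i^0$ gives a problem with nonnegative lengths and zero initial prices. It has the same $\Delta$ and $\delta$, and generates the same paths.

PROPOSITION 8. *For all integers $k\ge2$, $k\le n\le k^2$, and $m\ge1$, there is a problem with integer data and*

$$N=n+3k+1,\qquad A=k^2+7k+n-1,\qquad \Delta/\delta=(2m+1)(k+1)/k,$$

*with the following property. Under a suitable schedule, and however ties are broken, the combined algorithm makes at least $A(1+\Delta/\delta)/36$ improvements and at least $NA(1+\Delta/\delta)/180$ iterations.*

*Proof.* Put $b=k+1$, $C=kb$, and $M=(2m+1)C$. The nodes are $1,\dots,n$, the destination $t$, and $u_i,v_i,w_i$ for $1\le i\le k$. The nodes $1,\dots,n$ form a chain of arcs of length $0$. The other arcs, for $1\le i,j\le k$, are as follows.

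| Arcs | Length |
|---|---|
| $(n,u_i),\ (n,v_j),\ (w_i,t)$ | $0$ |
| $(u_i,n),\ (t,w_i)$ | $C$ |
| $(u_i,v_j)$ | $C-j$ |
| $(u_i,t),\ (v_j,t)$ | $M$ |

Every cycle has positive length. On the chain and at the nodes $u_i$ and $v_j$ we have $D=0$ and $\bar D=M$. Also $D_t=M$, $D_{w_i}=M+C$, and $\bar D_{w_i}=0$. The positive excesses in either direction are thus $C$ and the numbers $C-j$, so $\delta=C-k=k^2$.

Say that the algorithm is in *state* $r$ if $P=(1,\dots,n)$, $R=(t)$, and the prices are as follows:

- the chain nodes have price $rb$, and $p_{v_j}=rb+j$;
- the $u_i$ have prices $(r+1)b,\dots,(r+k)b$, in some order;
- $p_t=-rb$, and the $w_i$ have prices $-rb,\dots,-(r+k-1)b$, in some order.

State $0$ satisfies CS, and we start there, so $\Delta=M$. Let $0\le r<mk$. Then

$$M\ge 2(r+1)b+C.\tag{6}$$

We show that one step in each direction leads from state $r$ to state $r+1$.

*Forward step.* For $j=1,\dots,k$ in turn, the chain nodes are raised one after another to $rb+j$, the path $P$ is extended along the chain to $v_j$, and $v_j$ is raised to $M-rb$. Next the chain is raised to $(r+1)b$, and $P$ is extended to the node $u_i$ of lowest price. By (6), this node is raised to $(r+1)b+C$. We end the step here, with $P=(1,\dots,n)$.

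*Reverse step.* By (6), the tight arcs entering $t$ come from all the $v_j$ and from the node $w_i$ of highest price. These nodes are visited and lowered, in any order. The node $w_i$ is lowered to $-(r+k)b$, and $v_j$ is lowered to

$$\max\{(r+1)b,\ (r+1)b+C-(C-j)\}=(r+1)b+j .$$

Then, by (6), $p_t$ is lowered to $-(r+1)b$. We end the step here, in state $r+1$.

Each of the $mk$ forward steps raises $p_1$ exactly $b$ times, and each such raise takes $n$ iterations along the chain. This gives at least $mk^2$ improvements and $nmk^2$ iterations. The proposition follows because $A\le6k^2$, $N\le5n$, and $1+\Delta/\delta\le6m$. □

A smaller example shows that Proposition 5 is tight. Take a chain $1,\dots,k$ of arcs of length $0$, an arc $(k,t)$ of length $mk$, and, for $1\le i\le k$, arcs $(k,u_i)$ and $(u_i,k)$ of lengths $0$ and $k$. Start with $p_{u_i}=i$ and all other prices zero. Then $N=2k+1$, $\delta=\delta_f=k$, and $\Delta=mk$.

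Whenever the chain reaches a price $x<mk$, the node $u_i$ of price $x$, if there is one, is raised to $x+k$. The chain is then raised to $x+1$. The forward algorithm thus makes $mk$ improvements and at least $mk^2$ iterations.

On an acyclic graph, the number of iterations of the forward algorithm is bounded by a function of $N$ alone. Indeed, each price only increases, and it always equals the length of a path plus an initial price. No such bound holds for the combined algorithm.

PROPOSITION 9. *For $0<\varepsilon\le1/2$ there is an acyclic problem with five nodes, $p^0=0$, $\Delta=1$, and $\delta=\varepsilon$ with the following property. If the direction is changed after every improvement and ties are broken suitably, the combined algorithm performs at least $\lfloor 1/(2\varepsilon)\rfloor$ steps in each direction.*

*Proof.* Take nodes $1,u,v,w,t$ and lengths

$$a_{1u}=a_{1v}=a_{wt}=0,\qquad a_{uv}=\varepsilon,\qquad a_{vt}=1,\qquad a_{vw}=1+\varepsilon .$$

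Suppose that $P=(1)$, $R=(t)$, $p_1=p_u=p_v=r\varepsilon$, and $p_w=p_t=-r\varepsilon$, where $2(r+1)\varepsilon\le1$. Break ties in favor of $u$ and $w$.

The forward step raises $p_u$ to $(r+1)\varepsilon$, then $p_v$ to $1-r\varepsilon$, and then $p_1$ to $(r+1)\varepsilon$. The reverse step lowers $p_w$ to $-(r+1)\varepsilon$, then $p_v$ to $(r+1)\varepsilon$, and then $p_t$ to $-(r+1)\varepsilon$. This restores the situation with $r+1$ in place of $r$. □

## 4. Graph reduction

In this section we remove the dependence on $\Delta/\delta$ by applying the reduction of [PaS91] on both sides. We assume that there is a path from $1$ to $t$. Cycles of length zero are now allowed.

Start with $P=(1)$, $R=(t)$, and prices satisfying CS. Delete the arcs entering $1$ and the arcs leaving $t$. Then run the combined algorithm on the current graph, with two further rules.

**Rule 1.** When $P$ is extended along $(i,j)$ without meeting $R$, delete all other arcs entering $j$. When $R$ is extended along $(i,j)$ without meeting $P$, delete all other arcs leaving $i$.

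**Rule 2.** If the last node of $P$ has no outgoing arc, the forward iteration removes that node from $P$ and deletes the arc entering it. If the first node of $R$ has no incoming arc, the reverse iteration removes that node from $R$ and deletes the arc leaving it. No price changes.

These rules preserve CS, and Rule 1 keeps the paths simple. They also preserve the distance from $1$ to $t$. Under Rule 1, $P$ is a shortest path to $j$ in the current graph, so it can replace the initial portion of any shortest path through $j$; the case of $R$ is symmetric. An arc deleted under Rule 2 lies on no path from $1$ to $t$. In particular, Rule 2 never applies to $1$ or $t$, and a path obtained at termination is shortest in the original graph.

The analysis must allow for the fact that deletions made by one side can disconnect nodes already reached by the other.

PROPOSITION 10. *For real data, every schedule, and every way of breaking ties, the combined algorithm with graph reduction raises $p_1$ at most $A$ times and lowers $p_t$ at most $A$ times. It terminates with a shortest path after at most $2N(4A+1)$ iterations, and it can be implemented to run in $O(A^2)$ time.*

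*Proof.* By symmetry, it is enough to count the raises of $p_1$. Consider any finite initial portion of the run, omitting the terminating extension if there is one.

Let $\mathcal F$ be the set of nodes that have so far belonged to $P$. Let $\mathcal T$ consist of those nodes of $\mathcal F$ that are still reachable from $1$. By Rule 1, the arcs entering nodes of $\mathcal T$ form a tree rooted at $1$. A node that leaves $\mathcal T$ never returns.

For $i\in\mathcal T$, let $F_i$ be the length of its tree path, which does not change. We now define its level as $\ell_i=p_i+F_i$. Then (3) holds on $\mathcal T$, and a tree arc is tight exactly when its ends have the same level.

An arc leaving a node $i\in\mathcal T$ is either a tree arc or a *border arc*, that is, an arc $(i,j)$ with $j\notin\mathcal F$. The times at which a given arc is a border arc form an interval. During that interval define its *cap* by

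$$\kappa_{ij}=F_i+a_{ij}+p_j\ \ge\ \ell_i\ \ge\ p_1.$$

The cap does not increase, since a node outside $\mathcal F$ has never been raised. Let $Z$ consist of $p_1^0$ and the last cap of each arc that is ever a border arc in the portion considered. Then $|Z|\le A+1$. We show that $p_1\in Z$ at all times, which gives the bound of $A$ raises.

A *cluster* is a connected component of $\mathcal T$ under the tight tree arcs. Its nodes have a common level. Call a cluster *good* if its level is in $Z$ or if a tight border arc leaves one of its nodes. We need two observations.

(i) *If the cluster of the origin is good, then $p_1\in Z$.* A tight border arc leaving this cluster has cap $p_1$. The cap cannot increase and cannot fall below $p_1$, so it already has its last value.

(ii) *If a tight border arc ceases to be a border arc, the level of its cluster is in $Z$.* This happens only in an iteration that changes no price, and the level equals the last cap of the arc.

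We prove by induction that all clusters are good. Initially the only cluster is $\{1\}$, of level $p_1^0$. There are four kinds of iterations.

*Extension of $P$.* An extension along a tree arc changes nothing. An extension along a border arc adds a node to the cluster of the origin, whose level is in $Z$ by (i). Any other cluster that loses a tight border arc remains good by (ii).

*Extension of $R$, or an application of Rule 2.* Some arcs are deleted, and each deleted tree arc removes a whole subtree from $\mathcal T$. What remains of a cluster is connected or empty. If it has lost a tight border arc, (ii) applies. All clusters therefore remain good.

*Raise of a node $i$.* This node belongs to the cluster of the origin and has no tight outgoing arc. The rest of that cluster, if any, keeps its level, which is in $Z$ by (i). After the raise, a tight arc leaves $i$. Either it is a border arc, or it joins $i$ to the good cluster of a child. In both cases the new cluster of $i$ is good.

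*Lowering of a node $v$.* No tight arc enters $v$ before the iteration. If $v\notin\mathcal T$, no level changes and no tight border arc is affected.

Suppose that $v\in\mathcal T$. Then $v$ is the top node of its cluster. Also $v\ne t$, so $v$ entered $R$ by an extension and has exactly one outgoing arc, by Rule 1. If this is a border arc, the old cluster is $\{v\}$, and it disappears. If it is a tree arc, the old cluster without $v$ is connected and keeps its level and all its tight border arcs. After the lowering, the only arc entering $v$ is tight, so $v$ joins the good cluster of its parent.

This completes the induction, and (i) gives $p_1\in Z$ throughout.

There are thus at most $2A$ improvements and at most $4A+1$ stretches. Proposition 3 remains valid, since a node removed from $P$ either has level greater than $p_1$ or has left $\mathcal T$, and symmetrically for $R$. The deletions take $O(A)$ time in total. The stated bounds follow. □

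We do not know whether this algorithm attains the bound of Proposition 10 in the worst case.

## REFERENCES

[Ber91] D. P. BERTSEKAS, *An auction algorithm for shortest paths*, SIAM J. Optim., 1 (1991), pp. 425–447.

[Ber22] D. P. BERTSEKAS, *New auction algorithms for path planning, network transport, and reinforcement learning*, arXiv:2207.09588, 2022.

[BeV06] R. BEIER AND B. VÖCKING, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[BPS95] D. P. BERTSEKAS, S. PALLOTTINO, AND M. G. SCUTELLÀ, *Polynomial auction algorithms for shortest paths*, Comput. Optim. Appl., 4 (1995), pp. 99–125.

[CFR03] R. CERULLI, P. FESTA, AND G. RAICONI, *Shortest path auction algorithm without contractions using virtual source concept*, Comput. Optim. Appl., 26 (2003), pp. 191–208.

[DMSY26] R. DUAN, X. MAO, X. SHU, AND L. YIN, *A faster directed single-source shortest path algorithm*, arXiv:2602.07868, 2026.

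[Epp98] D. EPPSTEIN, *Finding the k shortest paths*, SIAM J. Comput., 28 (1998), pp. 652–673.

[FoF62] L. R. FORD, JR. AND D. R. FULKERSON, *Flows in Networks*, Princeton University Press, Princeton, NJ, 1962.

[MVV87] K. MULMULEY, U. V. VAZIRANI, AND V. V. VAZIRANI, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[PaS91] S. PALLOTTINO AND M. G. SCUTELLÀ, *Strongly polynomial auction algorithms for shortest paths*, Ricerca Operativa, 60 (1991), pp. 33–53.

[PoB94] L. C. POLYMENAKOS AND D. P. BERTSEKAS, *Parallel shortest path auction algorithms*, Parallel Comput., 20 (1994), pp. 1221–1247.
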